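# Near-Tight Cut-Set Bounds for Distributed Cache Systems with Arbitrary Storage Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cluster of $m$ caches of unequal sizes. Each cache holds at least one file and serves at most one request from a batch of $\rho m$ i.i.d. requests, where $\rho<1$. For every storage profile and every popularity distribution, we prove a cut-set lower bound on the expected server rate of uncoded policies. The same bound, with the service capacity of each cut discounted by a factor $1-\epsilon$, is achievable up to an additive constant once the caches are enlarged by a factor $O(\log(1/\epsilon))$. For fixed $\rho$, this factor has the optimal order. For Zipf popularity we also obtain bounds that require no enlargement. With Zipf parameter below one and $n=m^\gamma$ files, $\gamma>1$, the critical cache size is $\Theta(n/m)$. With parameter between one and two, $\gamma>1$ and superlinear total memory, we find a sharp threshold for the number of equal large caches needed when all other caches hold one file.

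## I. Introduction

Content delivery networks place clusters of caches near their users to reduce the traffic sent by a central server. The caches in a cluster may differ widely in size. Since each cache can serve only a limited number of users, memory concentrated in a few caches may be of little use. We ask how the optimal server rate depends on the whole list of cache sizes.

Reddy, Moharir and Karamchandani [1] studied this question for $m$ caches, $n$ files, $\rho m$ requests and Zipf popularity with parameter $\beta$. For $0<\beta<1$, they show that the rate is unbounded if a large enough fraction of the caches have size $O(n/m^{1/(1-\beta)})$. It vanishes if $(\rho+c)m$ caches have size $\Omega(n/m^\delta)$, where $c>0$ and $\delta<1$. For $\beta>1$, their main result states that heterogeneity does not change the order of the rate if the $\Omega(m^{2-\beta+\delta})$ largest caches have equal size. These results concern particular families of profiles. We give bounds for all profiles and all popularity distributions.

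The idea is that the $s$ largest caches serve at most $s$ users, however much they store. All other local service must come from the memory of the remaining caches. This gives one lower bound for each $s$. We show that, up to the slack described in the abstract, these bounds are the only obstructions.

The model with equal cache sizes was studied in [2], [3], and proportional placement in [4]. Unequal memories are allowed in [5], which approximates throughput and proves asymptotic optimality for a fixed catalog. They also appear in [6], under a balance condition between storage and upload capacity. In coded caching with unequal cache sizes [7], [8], each user is tied to one cache in advance, so there is no matching problem.

Our policy uses two known tools. One is the sliding-window method for data placement of Shachnai and Tamir [9]; see also [10]. The other is $d$-ary cuckoo hashing and its analysis by Fotakis, Pagh, Sanders and Spirakis [11]. A similar $\log(1/\epsilon)$ degree appears in process flexibility [12]. From [2] we take two further ideas: valuing the $l$-th copy of a file by the probability of at least $l$ requests, and leaving the most popular files to the server.

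### A. Contributions

All results concern uncoded policies, $\rho<1$, and positive integer cache sizes.

1. For arbitrary popularity and storage, we prove a cut-set bound. We achieve it up to an additive constant, with a $1-\epsilon$ service discount and $O(\log(1/\epsilon))$ times the memory. The logarithm is necessary (Theorem 1).
2. For $\beta<1$ and $n=m^\gamma$, $\gamma>1$, we close the polynomial gap between the two cache sizes in [1] (Theorem 2).
3. For $\beta>1$ and $n\ge m$, we bound the rate of every profile from both sides by one explicit expression, evaluated with different constants (Theorem 3). When the total memory is at most $(1-\epsilon)n$ or exceeds a large multiple of $n$, this removes the factor $m^\delta$ from the condition of [1]. It also replaces equality of sizes by a bound on the share of memory in the largest caches.
4. For $1<\beta<2$, $\gamma>1$ and superlinear total memory, we find the sharp threshold for the number of equal large caches among unit caches (Theorem 4). The same theorem corrects the claims of [1] for total memory between $n$ and $(2-\epsilon)n$.

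## II. Setting

We use the model of [1]. A central server holds $n$ files of unit size. The $m$ caches are filled in a placement phase, and a batch of requests is then served in a delivery phase.

### A. Storage Model

The storage profile is $\mathbf k=(k_1,\dots,k_m)$, with integers $k_1\ge\dots\ge k_m\ge1$. Cache $j$ stores up to $k_j$ units of uncoded data, and files may be split. We write
$$M_s=\sum_{j>s}k_j,\qquad M=M_0.$$
A profile is *homogeneous* if its sizes differ by at most one.

### B. Request Model

There are $r=\lfloor\rho m\rfloor$ users. Each independently requests File $i$ with probability $p_i$, where $p_1\ge\dots\ge p_n$. Let $D_i$ be the number of requests for File $i$, and put
$$\lambda_i=rp_i,\qquad \pi_{i,l}=\mathbb P(D_i\ge l),\qquad f(x)=\sum_{i>x}\lambda_i.$$
We set $\lambda_i=0$ for $i>n$. Zipf popularity means $p_i\propto i^{-\beta}$.

### C. Service Model

Once the requests are known, each cache is assigned to at most one user. A user may be assigned several caches. The server sends every bit that some user needs and does not obtain from its assigned caches. One transmission of a bit serves all users who need it.

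### D. Goal

The rate is the amount of data that the server sends. We study $R^*=R^*(\mathbf k)$, the infimum of the expected rate over all such policies. Random placements do not lower this infimum, since some realization is at least as good as the average.

## III. Main Results and Discussion

Throughout, $\rho\in(0,1)$ is fixed and limits are taken as $m\to\infty$. The proofs are in Section IV.

### A. Arbitrary popularity

Define
$$H(x)=\inf\Big\{\sum_i\mathbb P(D_i>Y_i):\ \sum_i\mathbb EY_i\le x\Big\},$$
where the $Y_i$ are nonnegative integer random variables, independent of the requests. Thus $H(x)$ is the least expected number of files with more requests than copies, when $x$ copies are available on average. It does not depend on the profile.

We have $\mathbb P(D_i>Y_i)\ge\pi_{i,1}\mathbb P(Y_i=0)$ and $\sum_i\mathbb P(Y_i\ge1)\le x$. Hence, for integer $x$,
$$H(x)\ge\sum_{i>x}\pi_{i,1}\ge(1-\lambda_{x+1}/2)f(x).\tag{1}$$

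**Theorem 1.** *Parts (a) and (b) hold for all $m$ and $n$, all popularity distributions and all storage profiles.*

*(a) Lower bound:*
$$R^*(\mathbf k)\ge\max_{0\le s\le m}\big[H(M_s)-s\big].$$

*(b) Achievability: For $0<\epsilon\le1/2$, there are an integer $C=O_\rho(\ln(1/\epsilon))$ and a constant $A$, both depending only on $\rho$ and $\epsilon$, such that*
$$R^*(C\mathbf k)\le\max_{0\le s\le m}\big[H(M_s)-(1-\epsilon)s\big]+A.$$
*The policy stores only whole files.*

*(c) Optimality of the factor: If $0<\epsilon<1-\rho$ and $1\le C\le\ln(1/\epsilon)$, then no constant $A$ makes the inequality in (b) valid for all systems.*

The policy treats the $l$-th request for each file as a separate item. It groups caches of similar rank and gives each group a set of items that respects both its memory and its service capacity. Each item is stored on a constant number of random caches in its group. Delivery uses a maximum matching.

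### B. Zipf distribution with $\beta\in[0,1)$

**Theorem 2.** *Let popularity be Zipf with $0\le\beta<1$, let $n=\lceil m^\gamma\rceil$ with $\gamma>1$, and fix $\sigma\in(0,1]$.*

*(a) Fix $\xi\in(0,1)$. If at most $\sigma m$ caches have size greater than $\xi n/m$, then*
$$R^*\ge\big(\rho(1-\xi^{1-\beta})-\sigma-o(1)\big)m.$$

*(b) For $0<\epsilon\le1/2$, there is $C=C(\epsilon,\sigma,\gamma)$ such that, if at least $\sigma m$ caches have size at least $Cn/m$, then*
$$R^*\le\big(\rho-(1-\epsilon)\sigma\big)^+m+o(1).$$

*Part (b) holds for every popularity distribution. It also holds for $\gamma=1$, with required size $C\ln m/\ln\ln m$.*

For $\gamma>1$ and any fixed $c>0$, the rate therefore vanishes when $(\rho+c)m$ caches have size $Cn/m$. It is linear in $m$ when all but $(\rho-c)m$ caches have size $o(n/m)$. This closes the gap in [1, Theorem 2].

### C. Zipf distribution with $\beta>1$

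For $a,b>0$, let
$$\Psi(a,b)=\max\Big(\{0\}\cup\big\{a\,mM_s^{1-\beta}-s:\ 0\le s\le m/2,\ M_s\le bn\big\}\Big).$$

**Theorem 3.** *Let popularity be Zipf with $\beta>1$, and fix $b_1\in(0,1)$. There are positive constants $a_1,a_2,b_2,A$, depending only on $\rho,\beta,b_1$, such that for all large $m$, all $n\ge m$ and every storage profile,*
$$\Psi(a_1,b_1)\le R^*\le\Psi(a_2,b_2)+A.$$

For $s\le m/2$ we have $M_s\ge m/2$, so only cuts with $s<2^{\beta-1}a_2m^{2-\beta}$ contribute to the upper bound. In particular, the rate is bounded for every profile if $\beta\ge2$. For $\beta<2$ we obtain the following.

**Corollary 1.** *Let $1<\beta<2$ and $n\ge m$. Fix $\epsilon\in(0,1)$, take $b_1=1-\epsilon$, and put $\tau=1+mM^{1-\beta}$.*

*(a) Suppose $M\le(1-\epsilon)n$. The homogeneous profile has $1+R^*=\Theta(\tau)$. A general profile has $R^*=O(\tau)$ if*
$$\max_{s\le m/2}\big[a_2mM_s^{1-\beta}-s\big]=O(\tau),$$
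*and only if the same condition holds with $a_1$ in place of $a_2$.*

*(b) Suppose the $\lceil2^{\beta-1}a_2m^{2-\beta}\rceil$ largest caches hold at most $(1-\epsilon)M$ units together. Then $R^*=O(\tau)$. If also $M>b_2n/\epsilon$, then $R^*=O(1)$.*

The equal-size hypothesis of [1, Theorem 4] implies the hypothesis of (b), since the caches in question then hold $o(M)$ units. Theorem 3 also measures the loss when the hypothesis fails.

*Example.* Let $1<\beta<2$ and $k_j=\lceil(m/j)^\alpha\rceil$, where $1<\alpha<1/(\beta-1)$, and let $n\ge2M$. Then $M_s=\Theta(m^\alpha(s+1)^{1-\alpha})$ for $s\le m/2$. With $\nu=1-\alpha(\beta-1)$, maximizing over $s$ gives
$$R^*=\Theta\big(m^{\nu/(\nu+\beta-1)}\big).$$
The homogeneous profile with the same memory has the polynomially smaller rate $\Theta(m^\nu)$.

For systems of "rich" and "poor" caches, as considered in [1], we can determine the leading constants. Put
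$$m^*=\frac{\rho\,m^{2-\beta}}{(\beta-1)\zeta(\beta)},$$
where $\zeta$ is the Riemann zeta function.

**Theorem 4.** *Let popularity be Zipf with $1<\beta<2$, and let $n=\lceil m^\gamma\rceil$ with $\gamma>1$. Suppose that $m_1\le m$ rich caches have size $\kappa$, all other caches have size one, and $M/m\to\infty$. Fix $\epsilon\in(0,1)$.*

*(a) If $m_1\le(1-\epsilon)m^*$, then $R^*=(1+o(1))(m^*-m_1)$.*

*(b) If $m_1\ge(1+\epsilon)m^*$ and $M\le(1-\epsilon)n$, then $R^*=(1+o(1))f(M)+O(1)$.*

*(c) If $m_1\ge(1+\epsilon)m^*$ and $M\le(2-\epsilon)n$, then $R^*=\Omega(m^2n^{2-2\beta}/m_1)$. If also $M\ge(1+\epsilon)n$, then $R^*=O(1+m^2n^{2-2\beta}/m_1)$.*

The case $m_1=m$ is homogeneous. So in regime (b), when $f(M)\to\infty$, heterogeneity does not change even the leading constant of the rate.

**Remark 1.** Part (c) contradicts the cases $M=n$ and $M\ge(1+\epsilon)n$ of [1, Theorem 4], and hence also affects [1, Corollary 3]. Take $\beta=1.1$, $\gamma=2$ and $M\sim1.5n$. The optimal rate is $\Theta(m^{0.6})$ for $m_1=m$ and $\Theta(m^{0.65})$ for $m_1\sim m^{0.95}$. The rate stated in [1] is $O(1)$ in both cases. The policy there uses several copies of each unpopular file, but the memory count for these cases allows for only one.

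**Remark 2.** Theorem 3 determines the order of $1+R^*$ whenever changing the constants does not change the order of $1+\Psi$. This can fail when the largest ratio $mM_s^{1-\beta}/s$ over the relevant cuts is of constant order, or when a relevant $M_s$ lies between $b_1n$ and $b_2n$. Theorem 4 settles several such cases. We do not determine the order in all of them.

## IV. Proofs

### A. Proof of Theorem 1

We first set up notation and prove three lemmas and a proposition.

If $D$ is binomial with mean $\lambda$, then for integers $l\ge0$ and $z\ge1$,
$$\mathbb P(D\ge l+1)\le\frac{\lambda}{l+1}\mathbb P(D\ge l),\tag{2}$$
$$\mathbb E(D-z)^+\le\frac{\lambda^{z+1}}{(z+1)!}\le\lambda\Big(\frac{e\lambda}{z}\Big)^z.\tag{3}$$
For (2), use $\mathbb E[D\mathbf 1_{D\ge l+1}]=\lambda\mathbb P(D'\ge l)$, where $D'$ has one trial fewer than $D$. For (3), use $(D-z)^+\le\binom D{z+1}$.

A *ticket* is a pair $(i,l)$ with $l\ge1$. It represents the $l$-th request for File $i$ and is *active* if $D_i\ge l$. To store a ticket on a cache is to spend one unit there on File $i$. An active ticket is served by matching it to a cache that stores it. The rate is at most the number of unserved active tickets.

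Let $\eta=(1-\rho)/8$. Put $c_i=\lceil(1+\eta)\lambda_i\rceil$ if $\lambda_i\ge2/\eta^2$, and $c_i=0$ otherwise. Ticket $(i,l)$ has *weight* $1$ if $l\le c_i$, and weight $\pi_{i,l}$ otherwise. The weight is thus at least the probability of being active. We write $w(S)$ for the total weight of a set $S$.

If $c_i=0$, the tickets of File $i$ have total weight $\lambda_i$. Otherwise, by (2), their total weight is at most $c_i+1/\eta$. In both cases,
$$c_i\le w(\text{tickets of File }i)\le(1+2\eta)\lambda_i\le2\lambda_i.\tag{4}$$

With $q=1/(1+\eta)$ and $Q=e^{4/\eta^2}$, we also have
$$\pi_{i,l+a}\le Qq^a\pi_{i,l}\qquad(l>c_i,\ a\ge0).\tag{5}$$
If $c_i>0$, this follows directly from (2). If $c_i=0$, then (2) gives the factor $\lambda_i^a/a!\le e^{2\lambda_i}2^{-a}\le Qq^a$.

For a set $\mathcal U$ of tickets and an integer $x\ge0$, let $G_{\mathcal U}(x)$ be the weight that remains after the $x$ heaviest tickets are deleted. We pad $\mathcal U$ with dummy tickets of weight zero and interpolate linearly between integers. The function $G_{\mathcal U}$ is convex and nonincreasing, and it can only increase when $\mathcal U$ is enlarged.

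We write $G_t$ when $\mathcal U$ consists of all tickets of the files $i>t$. Deleting the first $z_i\ge c_i$ tickets of each such file shows that
$$G_t\Big(\sum_{i>t}z_i\Big)\le\sum_{i>t}\mathbb E(D_i-z_i)^+.\tag{6}$$

The function $G_0$ charges for each unserved request, whereas $H$ charges once per file. The first lemma shows that $7r$ extra copies cover the difference.

**Lemma 1.** *For all $x\ge0$, $G_0(x+7r)\le H(x)$.*

*Proof.* Let $(Y_i)$ be feasible for $H(x)$. Independently of everything else, let $Z_i$ be Bernoulli with mean $\lambda_i$ if $\lambda_i\le1$, and let $Z_i=\lceil6\lambda_i\rceil$ otherwise. Then $Z_i\ge c_i$ and $\mathbb EZ_i\le7\lambda_i$. By (2), for integers $y,z\ge0$,
$$\mathbb E(D_i-y-z)^+=\sum_{b\ge z}\pi_{i,y+1+b}\le\pi_{i,y+1}\sum_{b\ge z}\frac{\lambda_i^b}{(b+1)!}.$$

Average the last sum over $z=Z_i$. If $\lambda_i\le1$, the result is at most $1-\lambda_i+(e-2)\lambda_i\le1$. Otherwise it is at most $\sum_{b\ge1}(e/6)^b\le1$. Hence $\mathbb E(D_i-Y_i-Z_i)^+\le\mathbb P(D_i>Y_i)$. Jensen's inequality and (6) now give
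$$G_0(x+7r)\le\mathbb E\,G_0\Big(\sum_i(Y_i+Z_i)\Big)\le\sum_i\mathbb P(D_i>Y_i).\qquad\blacksquare$$

The next lemma treats one group of caches. Its first part adapts the argument of [11] to exact memory limits. Define
$$d(\epsilon)=\lceil7+4\ln(1/\epsilon)\rceil.$$

**Lemma 2.** *Let $0<\epsilon<1/2$ and $d=d(\epsilon)$. Consider $g$ caches with $\kappa$ free units each, where $g$ and $\kappa$ are positive integers and $d$ divides $g$. Every set $S$ of at most $g\kappa/d$ tickets has a random placement with the following properties.*

*(a) For each fixed subset of $N$ tickets of $S$, a maximum matching leaves at most $(N-\lfloor(1-\epsilon)g\rfloor)^++O(g^{-2})$ of them unmatched in expectation.*

*(b) If $w(S)\le(1-2\epsilon)g+1$, then the expected number of unmatched active tickets of $S$ is $O(g^{-2})$.*

*The implied constants depend only on $\rho$ and $\epsilon$.*

*Proof.* Pad $S$ to size $g\kappa/d$, and divide the caches into $d$ tables of $g/d$ caches. In each table, independently, assign the tickets to the $g\kappa/d$ memory slots by a uniformly random bijection.

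(a) It suffices to show that a fixed set of at most $(1-\epsilon)g$ tickets fails to be fully matched with probability $O(g^{-3})$. By Hall's theorem, failure implies that some $a\ge1$ of these tickets have all their copies within some set of $a$ caches.

Fix these tickets and caches, and put $x=a/g\le1-\epsilon$. If $h_v$ of the caches lie in table $v$, the event has probability at most
$$\prod_{v=1}^d(h_vd/g)^a\le x^{da},$$
by the arithmetic–geometric mean inequality. There are at most $\binom ga^2$ choices of the tickets and caches.

For $0<x\le1-\epsilon$,
$$(1-x)\ln\frac1{1-x}\le\Big(1+2\ln\frac1\epsilon\Big)x\ln\frac1x.$$
Indeed, for $x\le1/2$ the left side is at most $x\ln(1/x)$. For $x>1/2$, use $1-x\le2x\ln(1/x)$. Consequently,
$$\binom ga\le x^{-a}(1-x)^{-(g-a)}\le x^{-a(2+2\ln(1/\epsilon))}.$$
The failure probability is therefore at most
$$\sum_{1\le a\le(1-\epsilon)g}(a/g)^{3a}\le g^{-3}\sum_{a\ge1}a^3(1-\epsilon)^{3(a-1)}=O(g^{-3}).$$

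(b) Let $l_0<l_1<\cdots$ be the indices $l>c_i$ with $(i,l)\in S$, and let $X_i$ count the active tickets among them. For $\theta>0$ with $qe^\theta<1$, (5) gives
$$\mathbb Ee^{\theta X_i}=1+(e^\theta-1)\sum_{a\ge0}e^{\theta a}\pi_{i,l_a}\le1+(e^\theta-1)(1+\Delta)\sum_{a\ge0}\pi_{i,l_a},$$
where $\Delta=Q\sum_{a\ge0}(e^{\theta a}-1)q^a$. Since $\Delta\to0$ as $\theta\to0$, we can fix $\theta=\theta(\rho,\epsilon)>0$ such that $(e^\theta-1)(1+\Delta)\le(1+\epsilon)\theta$.

Let $N$ be the number of active tickets of $S$. It is at most $\sum_iX_i$ plus the number of tickets of $S$ with $l\le c_i$, each of which has weight one. Multinomial counts are negatively associated [13]. In particular, $\mathbb E\prod_i\phi_i(D_i)\le\prod_i\mathbb E\phi_i(D_i)$ for nonnegative nondecreasing functions $\phi_i$. It follows that
$$\mathbb Ee^{\theta N}\le e^{(1+\epsilon)\theta w(S)}.$$
Using $u^+\le e^{\theta u}/\theta$, we get
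$$\mathbb E\big(N-\lfloor(1-\epsilon)g\rfloor\big)^+\le\theta^{-1}e^{\theta(3-2\epsilon^2g)}=O(g^{-2}).$$
The requests are independent of the placement, so (a) completes the proof. $\blacksquare$

We divide the tickets among groups with a sliding window, as in [9].

**Lemma 3.** *Let $K_v\ge1$ be integers and $B_v\ge0$ be reals, indexed by a finite set $V$. Every set $\mathcal U$ of tickets has disjoint subsets $S_v$, with $|S_v|\le K_v$ and $w(S_v)\le B_v+1$, such that the unassigned weight is at most*
$$\max_{J\subseteq V}\Big[G_{\mathcal U}\Big(\sum_{v\notin J}K_v\Big)-\sum_{v\in J}B_v\Big].$$

*Proof.* We use induction on $|V|$; the empty case is trivial. Pick $v\in V$ and list the padded tickets by decreasing weight. Let $S_v$ be the first window of $K_v$ consecutive tickets with weight at most $B_v+1$. Suppose it occupies positions $a+1,\dots,a+K_v$.

Shifting a window by one position lowers its weight by at most one. Hence $w(S_v)>B_v$ if $a\ge1$.

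Let $\mathcal U'=\mathcal U\setminus S_v$. For integers $x\ge a$, we have $G_{\mathcal U'}(x)=G_{\mathcal U}(x+K_v)$. For $0\le x<a$, we have $G_{\mathcal U'}(x)=G_{\mathcal U}(x)-w(S_v)$. Thus, for every integer $x\ge0$,
$$G_{\mathcal U'}(x)\le\max\{G_{\mathcal U}(x+K_v),\ G_{\mathcal U}(x)-B_v\}.$$
Apply the induction hypothesis to $\mathcal U'$ and $V\setminus\{v\}$, and substitute this inequality. $\blacksquare$

**Proposition 1.** *Let $0<\epsilon\le1/6$ and $d=d(\epsilon)$. For every set $\mathcal U$ of tickets, there is a policy whose expected number of unserved active tickets of $\mathcal U$ is at most*
$$\max_{0\le s\le m}\Big[G_{\mathcal U}\Big(\frac{M_s}{2d}\Big)-(1-3\epsilon)s\Big]+O_{\rho,\epsilon}(1).$$
*The same holds for any subset of the caches, with $m$ and $M_s$ computed from that subset.*

*Proof.* Set $j_0=m$. While $j_v\ge2d/\epsilon$, put
$$g_v=d\lfloor\epsilon j_v/d\rfloor,\qquad j_{v+1}=j_v-g_v.$$
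The process stops at some $j_T<2d/\epsilon$. For $0\le v<T$, group $v$ consists of the caches with indices in $(j_{v+1},j_v]$, and we use $k_{j_v}$ units of each. The $j_T$ largest caches are not used. We have $\epsilon j_v/2\le g_v\le\epsilon j_v$. Since the $j_v$ are distinct positive integers, $\sum_vg_v^{-2}=O_\epsilon(1)$.

Apply Lemma 3 with $K_v=g_vk_{j_v}/d$ and $B_v=(1-2\epsilon)g_v$, and place $S_v$ on group $v$ using Lemma 2. By Lemma 2(b), the total expected loss within the groups is $O_{\rho,\epsilon}(1)$. It remains to bound the unassigned weight.

Let $k(y)=k_{\lceil y\rceil}$ on $(0,m]$, and let $\bar k(y)=k_{j_v}$ on $(j_{v+1},j_v]$. Set both functions to zero for $y>m$. They are nonincreasing. Since $j_{v+1}\ge(1-\epsilon)j_v$, we have $\bar k(y)\ge k(y/(1-\epsilon))$ for all $y>j_T$.

Fix a set $J$ of groups containing $a$ caches in total, and put
$$s=\min\Big\{m,\ \Big\lceil\frac{j_T+a}{1-\epsilon}\Big\rceil\Big\}.$$
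Removing $a$ caches removes at most the memory of the $a$ largest caches in use. Therefore
$$d\sum_{v\notin J}K_v\ge\int_{j_T+a}^\infty\bar k(y)\,dy\ge(1-\epsilon)M_s\ge M_s/2.$$
Also, $a\ge(1-\epsilon)(s-1)-j_T$, so
$$\sum_{v\in J}B_v=(1-2\epsilon)a\ge(1-3\epsilon)s-1-j_T.$$
Substituting these two bounds into Lemma 3 proves the claim. The argument uses no relation between the number of caches and $r$, so it applies to subsets as well. $\blacksquare$

*Proof of Theorem 1(a).* Fix a placement and a value of $s$. Choose a uniformly random bit of File $i$, and let $Y_i$ be the number of caches $j>s$ that store it. Then $\sum_i\mathbb EY_i\le M_s$.

If $D_i>Y_i$, some user requesting File $i$ cannot obtain this bit from those caches. The bit must then be supplied by the server or by one of the first $s$ caches. The expected amount of such data is $\sum_i\mathbb P(D_i>Y_i)\ge H(M_s)$. Each of the first $s$ caches supplies useful bits of at most one file, so the expected rate is at least $H(M_s)-s$. $\blacksquare$

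*Proof of Theorem 1(b).* Put $\epsilon'=\min\{\epsilon,\eta\}/3$, $d=d(\epsilon')$ and $C=\lceil4d/\eta\rceil$. Apply Proposition 1 with parameter $\epsilon'$ to all tickets and the profile $C\mathbf k$.

If $s\ge(\rho+4\eta)m$, then (4) shows that the term indexed by $s$ is at most
$$(1+2\eta)r-(1-\eta)s\le0\le H(M_0).$$
Otherwise $M_s\ge m-s>4\eta m$, and so
$$\frac{CM_s}{2d}\ge\frac{2M_s}{\eta}\ge M_s+7r.$$
By Lemma 1, the term is then at most $H(M_s)-(1-\epsilon)s$. $\blacksquare$

*Proof of Theorem 1(c).* Let $m_1=\lceil r/(1-\epsilon)\rceil$, which is at most $m$ for large $m$. Take $m_1$ caches of size $m^3$, all other caches of size one, and $n=m_1m^3$ equally popular files.

For $s\le m_1$, giving one copy each to $(m_1-s)m^3$ files shows that
$$H(M_s)\le rs/m_1+r^2/n\le(1-\epsilon)s+1.$$
For $s>m_1$, we have $H(M_s)\le r\le(1-\epsilon)s$. So the maximum in (b) is at most one.

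Now consider the profile $C\mathbf k$. If Cache $j$ holds an amount $y_i$ of File $i$, it delivers at most $\max_{i:D_i\ge1}y_i$ useful units. By concavity, the expectation of this maximum satisfies
$$\int_0^1\Big[1-\Big(1-\frac{|\{i:y_i>u\}|}{n}\Big)^r\Big]du\le1-\Big(1-\frac{Ck_j}{n}\Big)^r.$$
The small caches together deliver $o(1)$ in expectation. The expected number of distinct requested files is $r-o(1)$. Hence
$$R^*(C\mathbf k)\ge m_1\big(e^{-(1-\epsilon)C}-\epsilon-o(1)\big),$$
which is $\Omega(m)$ when $C\le\ln(1/\epsilon)$. $\blacksquare$

### B. Proof of Theorem 2

(a) Take $s=\lfloor\sigma m\rfloor$, so that $M_s\le\xi n$. For $i>\xi n$, we have $\lambda_i\le r/i=o(1)$. Also, $\sum_{i>\xi n}p_i\to1-\xi^{1-\beta}$. The claim follows from (1) and Theorem 1(a).

(b) Let $L=\lceil2/(\gamma-1)\rceil+3$ if $\gamma>1$, and $L=\lceil2\ln m/\ln\ln m\rceil$ if $\gamma=1$. Let $S$ contain the first $\lceil Lnp_i\rceil+L$ tickets of each File $i$, so that $|S|\le3Ln$. By (3), the expected number of active tickets outside $S$ is at most
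$$r\Big(\frac{er}{Ln}\Big)^L=o(1).$$

Put $d=d(\epsilon/2)$ and $g=d\lfloor\sigma m/d\rfloor$. For large $m$, Lemma 2 places $S$ on any $g$ caches of size at least $6dLn/(\sigma m)$. At most $r$ tickets are active, and $\lfloor(1-\epsilon/2)g\rfloor\ge(1-\epsilon)\sigma m$ for large $m$. Lemma 2(a) gives the bound. $\blacksquare$

### C. Proof of Theorem 3

For $\beta>1$, $i\le n$ and integer $x\ge1$,
$$\frac{ri^{-\beta}}{\zeta(\beta)}\le\lambda_i\le ri^{-\beta},\qquad f(x)\le\frac{rx^{1-\beta}}{\beta-1}.\tag{7}$$

We will let the server send Files $1,\dots,t$ for a constant $t$, at cost at most $t$. For integers $x$ and $L\ge1$, put $y=\lfloor x/\ln^2m\rfloor$. Let $\mathcal T(x,L)$ consist of

- the first $\lceil6\lambda_i+2\log_2m\rceil$ tickets of each File $i$ with $t<i\le y$, and
- the first $L$ tickets of each File $i$ with $y<i\le x$.

Let $E(x,L)$ be the total weight of all other tickets of the files $t<i\le x$.

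**Lemma 4.** *Fix $t$, $L$ and $c>0$. Uniformly over $x\ge cm$,*
$$|\mathcal T(x,L)|\le6f(t)+Lx+o(x),\qquad G_t(|\mathcal T(x,L)|)\le f(x)+E(x,L).$$
*Moreover,*
$$E(x,1)=O\big(m^{-1}+m^2x^{1-2\beta}\ln^{4\beta}m\big)=o(1+mx^{1-\beta}),$$
*and $E(x,L)=o(1)$ if $L>1/(\beta-1)$.*

*Proof.* The size bound holds because $y\log m=o(x)$. By (7), $\lambda_y\le m^{1-\beta+o(1)}$, so $c_i=0$ for $i>y$ when $m$ is large. Together with (4), this shows that (6) applies, which gives the second bound.

By (3), each file $i\le y$ contributes at most $\lambda_i/m^2$ to $E(x,L)$. Each file $i>y$ contributes at most $\lambda_i^{L+1}$. Thus
$$E(x,L)\le1/m+\lambda_y^Lf(y).$$
For $L=1$, use (7). For $L>1/(\beta-1)$, use $f(y)\le m$. $\blacksquare$

*Proof of Theorem 3, lower bound.* Let $s\le m/2$ and $M_s\le b_1n$. Then $M_s\ge m/2$, so $\lambda_{M_s+1}=o(1)$. Summing (7) over $M_s<i\le M_s/b_1$ and using (1) gives $H(M_s)\ge a_1mM_s^{1-\beta}$ for a constant $a_1>0$. Now apply Theorem 1(a).

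*Upper bound.* Choose a constant $t$ with $f(t)\le m/720$. Apply Proposition 1 with $\epsilon=1/6$, so that $d=15$, to the tickets of the files $i>t$. This gives
$$R^*\le\max_s\big[G_t(M_s/30)-s/2\big]+O(1).$$

If $s>m/2$, the term is negative, since $G_t(0)\le2f(t)$.

If $s\le m/2$, put $x=\lfloor M_s/120\rfloor$. For large $m$, we have $|\mathcal T(x,1)|\le m/120+2x\le M_s/30$. By Lemma 4 and (7), the term is at most $\frac12(a_2mM_s^{1-\beta}-s)+o(1)$ for a constant $a_2$.

Finally, fix an integer $L>1/(\beta-1)$ and put $b_2=30(L+7)$. If $M_s>b_2n$, then $|\mathcal T(n,L)|\le(L+7)n\le M_s/30$. Since $f(n)=0$, the term is at most $o(1)$. These three bounds prove the claim. $\blacksquare$

### D. Proof of Theorem 4

Since $n/m\to\infty$, we have $f(cm)\sim c^{1-\beta}m^*$ for each fixed $c>0$. Since $M/m\to\infty$, we also have $m_1\kappa\sim M$.

**Lower bounds in (a) and (b).** Apply Theorem 1(a) and (1), with $s=m_1$ and $s=0$ respectively.

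**Using the poor caches.** Let the server send the first $t$ files. Store the $m-m_1$ heaviest tickets of the other files on the poor caches, one per cache. These tickets are always served. Let $\mathcal U$ be the set of remaining tickets. We claim that, for every $\alpha>0$, some constant $t$ ensures
$$w(\mathcal U)=G_t(m-m_1)\le\max\{(1+\alpha)m^*,\ m_1/2\}\tag{8}$$
for large $m$.

Choose $\xi\in(0,1/3)$ with $(1-3\xi)^{1-\beta}<1+\alpha$, and then $t$ with $6f(t)\le\xi m$. If $m_1>\xi m$, then $w(\mathcal U)\le2f(t)\le m_1/2$. Otherwise, $x=\lfloor(1-3\xi)m\rfloor$ satisfies $|\mathcal T(x,1)|\le m-m_1$. Lemma 4 then gives $w(\mathcal U)\le f(x)+o(m^*)$, which proves (8).

**Upper bound in (a).** Fix a small $\delta>0$ and take $\alpha=\delta$. Apply Proposition 1 with parameter $\delta$ to $\mathcal U$ and the rich caches.

For $s\ge(1-\delta)m_1$, the term is at most $(1+\delta)m^*-(1-4\delta)m_1$. For smaller $s$, it is at most $G_t(\delta m_1\kappa/(2d(\delta)))$. This is $o(m^*)$ by Lemma 4, because $m_1\kappa/m\to\infty$. Since $m^*-m_1\ge\epsilon m^*$, letting $\delta\to0$ proves (a).

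**Upper bounds in (b) and (c).** Take $\alpha=\epsilon/2$, so that (8) gives $w(\mathcal U)\le(1-\epsilon/4)m_1$. We use Lemma 2 with parameter $\epsilon/16$ and $d=d(\epsilon/16)$. Fix $0<\delta\le\min\{\epsilon/16,1/(4d)\}$. Among the rich caches, choose a main group and a disjoint reserve group, of respective sizes
$$g=d\lfloor(1-\delta)m_1/d\rfloor,\qquad g'=d\lfloor\delta m_1/d\rfloor.$$

*Placement.* Let $x=\lfloor\delta^2M\rfloor$ and $S=\mathcal U\cap\mathcal T(x,1)$. For large $m$, we have $|S|\le2\delta^2M$. Place $S$ on the main group by Lemma 2, using $\lceil2d\delta^2M/g\rceil$ units per cache. Independently, place $S$ on the reserve group. It fits there because $g'\kappa/d\sim\delta M/d\ge4\delta^2M$.

For large $m$, at least $(1-2\delta)M$ units remain free in the main group. Put $x'=\min\{n,\lfloor(1-2\delta)M\rfloor\}$. Distribute one copy of each of Files $x+1,\dots,x'$ over the main group in cyclic order.

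*Delivery.* First match the active tickets of $S$ to the main group. Next, each main cache with a request for one of its single-copy files serves one such request and releases its ticket, if it has one. Finally, match the released tickets to the reserve group.

Since $w(S)\le(1-\epsilon/8)g$ for large $m$, the first matching loses $o(1)$ in expectation by Lemma 2(b). The released tickets are independent of the reserve placement. Their number is at most a binomial variable with mean
$$f(x)=O(mM^{1-\beta})=o(m_1).$$
By (3) and Lemma 2(a), the reserve matching also loses $o(1)$.

For each main cache, the number of requests for its single-copy files is binomial. By the cyclic assignment, its mean is at most
$$\lambda_{x+1}+f(x)/g=O(mM^{1-\beta}/m_1).$$
Applying (3) with $z=1$ and summing over the main group bounds the requests lost in this way. Altogether,
$$R^*\le t+f(x')+E(x,1)+O_\delta\big(m^2M^{2-2\beta}/m_1\big)+o(1).\tag{9}$$

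In (b), we have $f(M)=\Theta(mM^{1-\beta})$ and $f(x')\le(1+O(\delta))f(M)$. The third and fourth terms of (9) are $o(1+f(M))$. As $t$ does not depend on $\delta$, letting $\delta\to0$ proves (b).

In (c), suppose $(1+\epsilon)n\le M\le(2-\epsilon)n$. Then $x'=n$ and $f(x')=0$. Since $n/m_1\ge m^{\gamma-1}$ exceeds every fixed power of $\ln m$, Lemma 4 gives $E(x,1)=o(1+m^2n^{2-2\beta}/m_1)$. The upper bound follows from (9).

**Lower bound in (c).** Put $\Lambda=n\lambda_n$, so that $\Lambda=\Theta(mn^{1-\beta})=o(m_1)$. We must show that $R^*=\Omega(\Lambda^2/m_1)$.

Fix any placement. Let $u_0$ be the amount of data stored in no cache, and let $y_{ij}$ be the amount of File $i$ stored in Cache $j$ and in no other cache. All remaining data is stored at least twice, so
$$2u_0+\sum_{i,j}y_{ij}\ge2n-M\ge\epsilon n.$$
If $u_0\ge\epsilon n/4$, the expected rate is at least $u_0\pi_{n,1}=\Omega(\Lambda)$, which suffices. Otherwise, since the poor caches hold only $o(n)$ units,
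$$\sum_{j\le m_1}\sum_iy_{ij}\ge\epsilon n/4.\tag{10}$$

Let $F_{j,u}=\{i:y_{ij}>u\}$, and let $N_{j,u}$ be the number of distinct requested files in $F_{j,u}$. Cache $j$ serves one user. Of the data stored only there, the server must therefore send at least
$$\sum_{i:D_i\ge1}y_{ij}-\max_{i:D_i\ge1}y_{ij}=\int_0^1(N_{j,u}-1)^+\,du.$$
These sets of data are disjoint for different $j$.

Let $h=\lfloor\epsilon n/(16m_1)\rfloor$. Then $h\to\infty$ and $h\lambda_n\to0$. Within $F_{j,u}$, form $\lfloor|F_{j,u}|/(2h)\rfloor$ pairs of blocks, with all blocks disjoint and of size $h$. The quantity $(N_{j,u}-1)^+$ is at least the number of pairs in which both blocks receive a request.

By splitting the users into two halves, a given pair has this property with probability at least
$$\big(1-(1-hp_n)^{\lfloor r/2\rfloor}\big)^2=\Omega(h^2\lambda_n^2).$$
By (10),
$$\sum_{j\le m_1}\int_0^1\Big\lfloor\frac{|F_{j,u}|}{2h}\Big\rfloor du\ge\frac{\epsilon n}{8h}-m_1\ge m_1.$$
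The expected rate is thus $\Omega(m_1h^2\lambda_n^2)=\Omega(\Lambda^2/m_1)$. $\blacksquare$
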